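# Finite-Horizon Fisher Memory Has Uniformly Bounded Variation in Every Linear Recurrent System

Claude

*Autonomous unpublished manuscript*

*Near-sharp path length, the general limit, and second-order certification*

## Abstract

The Fisher memory operator $M_n$ of a noisy linear recurrence describes how information is shared among write directions at horizon $n$. Lee proved that $M_n$ converges when the carrier $W$ is bi-power-bounded, with a first-order error bound that depends on a spectral gap $\Delta$ and on the conditioning of $W$. We prove that every $N\times N$ carrier satisfies
$$\sum_{n\ge1}\|M_{n+1}-M_n\|_1\le CN^2\log N,$$
where $\|\cdot\|_1$ is the trace norm and $C$ is an absolute constant. The carrier may be unstable, singular or defective, and no norm, gap or condition number enters. The bound is optimal up to the logarithm: real bi-power-bounded carriers come arbitrarily close to attaining a sum of at least $N(N-1)$.

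We also give the limit and the bulk lag profile of an arbitrary carrier in closed form. For bi-power-bounded carriers we improve the finite-horizon certificate to a relative error $O((n\Delta)^{-2})$, with a constant independent of dimension and conditioning. This order is attained in dimension two.

## 1. Introduction

A write direction that is best at one horizon can be poor at another. A limit theorem says that this eventually stops happening. It does not say how much reallocation takes place first.

Ganguli, Huh and Sompolinsky [2] introduced Fisher memory for stable linear carriers. Lee [1] studied its finite-horizon version $M_n$. His main limit theorem [1, Theorem 3.3b and §3.4] assumes that the positive and negative powers of the carrier are bounded. It identifies $\lim M_n$ with an inverse Cesàro limit and bounds the error by a conditioning-dependent multiple of $1/(n\Delta)$. The estimate degenerates when eigenvalues approach each other or eigenvectors become nearly dependent.

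This paper gives a form of convergence that survives both degenerations and holds for all matrices. There are three results.

- **Uniform path length.** The whole sequence $M_1,M_2,\dots$ has trace-norm length $O(N^2\log N)$, and order $N^2$ is necessary (Theorem 3.2). This is the main result.
- **The general limit.** For every carrier, $M_\infty$ is the sum of two stationary operators and a family of orthogonal projectors determined by the Jordan structure on the unit circle (Theorem 3.3).
- **Second-order certification.** In Lee's class the error is of order $(n\Delta)^{-2}$, relative to the limiting information in each direction (Theorem 3.4).

The second result uses a known normalization of the spectral modes. In continuous time, existence of the limit already follows from the scaled-Gramian theorem of Umezu and Sato [3]. That argument treats one matrix at a time and gives no estimate uniform in the matrix. We use the closed form to construct the lower bound.

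Finite length is not inherited from the Cesàro averages used in [1]. Those averages have infinite length even for planar carriers (§3.5).

## 2. Fisher memory and adjoint trajectories

The state obeys $x_{t+1}=Wx_t+vs_t+z_t$, with $x_0=0$, unit write vector $v$ and independent standard Gaussian noise $z_t$. Put
$$C_n=\sum_{j<n}W^jW^{*j},\qquad F_{n,k}=W^{*k}C_n^{-1}W^k,\qquad M_n=\sum_{k<n}F_{n,k}.$$
For real $W$, the Fisher information about the input at lag $k$ is $J_n(k;v)=v^*F_{n,k}v$. We allow any $W\in\mathbb C^{N\times N}$ with $N\ge2$. We write $\|\cdot\|$ for Euclidean and operator norms. Cyclicity of the trace gives the known budget $\operatorname{tr}M_n=N$.

Let $T=W^*$. A **trajectory** is a sequence $y_k=T^ky$, identified with its initial vector $y$. Its energy on the first $n$ steps is $y^*C_ny$. Suppose the columns of $Y_k=T^kY_0$ form a basis of trajectories, with Gram matrix $G=\sum_{k<n}Y_k^*Y_k$. Then
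$$F_{n,k}=Y_kG^{-1}Y_k^*,\qquad v^*F_{n,k}v=\max_{y\ne0}\frac{|v^*y_k|^2}{\sum_{j<n}\|y_j\|^2}.\tag{1}$$

**Definition (allocation length).** $\mathcal L(W)=\sum_{n\ge1}\|M_{n+1}-M_n\|_1$.

A carrier is **bi-power-bounded** if it is invertible and $\sup_{j\in\mathbb Z}\|W^j\|<\infty$. Equivalently, it is diagonalizable over $\mathbb C$ with spectrum on the unit circle.

## 3. Directional geometry across horizons

All proofs are in Appendix A.

### 3.1 One-step budget

**Proposition 3.1 (monotone information per lag).** For every carrier and every $n\ge1$,
$$\boxed{\frac{M_{n+1}}{n+1}\preceq\frac{M_n}{n},\qquad \|M_{n+1}-M_n\|_1\le\frac{2N}{n+1}.}$$
Moreover, $F_{n,k}\preceq M_h/h\preceq(N/h)I$ for $0\le k<n$ and $h=\min\{k+1,n-k\}$.

The step bound is not summable. We use it only near the horizons at which the recurrence begins to resolve a spectral scale.

### Classical tools

We use the following published inequalities. Integrals over the unit circle are normalized to total mass one.

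*Polynomials* [4]. If $\deg p\le D$, then, with unmarked norms taken on $[0,1]$,
$$\|p'\|_\infty\le2D^2\|p\|_\infty,\qquad \|p\|_\infty\le(D+1)\|p\|_{L^2},\qquad \|p\|_{L^\infty[0,2]}\le6^D\|p\|_\infty.$$
These are the Markov, Nikolskii and Chebyshev inequalities. They extend to vector-valued $p$ by testing against unit vectors.

*Hardy's inequality* [5]. If $f(w)=\sum_{j\ge0}a_jw^j$ belongs to $H^1$, then $\sum_j|a_j|/(j+1)\le\pi\int|f|$.

*The Montgomery–Vaughan inequality* [6]. If real numbers $x_r$ are $\sigma$-separated modulo one, then
$$\Big|\sum_{r\ne s}\frac{u_r\bar u_s}{\sin\pi(x_r-x_s)}\Big|\le\sigma^{-1}\sum_r|u_r|^2.$$

### 3.2 The uniform length bound

**Theorem 3.2 (allocation length).** There is an absolute constant $C$ such that every $W\in\mathbb C^{N\times N}$ satisfies
$$\boxed{\mathcal L(W)\le CN^2\log N.}$$
Conversely, for every $N\ge2$ and $\delta>0$ there is a real bi-power-bounded carrier with
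$$\mathcal L(W)\ge N(N-1)-\delta,\qquad \sum_{n\ge1}\|M_{n+1}-M_n\|\ge\tfrac12N(N-1)-\delta.$$

The worst-case length is therefore $N^{2+o(1)}$ in every Schatten norm.

The upper bound has four steps.

1. A unitary filter reflects the unstable eigenvalues into the disc.
2. The reflected spectrum has at most $2N+1$ critical time scales. By Proposition 3.1, the horizons within a polynomial factor of one such scale contribute $O(N\log N)$.
3. At all other horizons the increments decouple over spectral clusters, and each cluster follows a polynomial curve of subspaces.
4. The length of such a curve is controlled by its degree. Nested clusters share one degree budget, so their total contribution is $O(N^2)$.

### 3.3 The limit of an arbitrary carrier

Suppose $R$ acts on a subspace $V\subseteq\mathbb C^N$ with spectral radius below one. Choose a basis $(u_i)$ of $V$ that is orthonormal for the energy $\sum_{k\ge0}\|R^ku\|^2$, and put
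$$\mathcal M(R,V)=\sum_i\sum_{k\ge0}(R^ku_i)(R^ku_i)^*.$$
This is the stationary Fisher operator of the restricted dynamics.

Let $V_-$ and $V_+$ be the spectral subspaces of $T$ for $|\lambda|<1$ and $|\lambda|>1$. Let $\Pi_r$ be the sum, over eigenvalues $\zeta$ of modulus one, of the orthogonal projectors onto
$$\ker(T-\zeta)\cap\operatorname{ran}(T-\zeta)^r.$$
Let $\ell_r$ be the orthonormal Legendre polynomials on $[0,1]$.

**Theorem 3.3 (limit and lag profile).** For every carrier, $M_n=M_\infty+O_W(1/n)$, where
$$\boxed{M_\infty=\mathcal M(T,V_-)+\mathcal M\big((T|_{V_+})^{-1},V_+\big)+\sum_{r\ge0}\Pi_r.}$$
The order $1/n$ cannot be improved in general. There is also a constant $c_W$ such that
$$nF_{n,k}=\sum_{r\ge0}\ell_r(k/n)^2\,\Pi_r+O_W(1/n)$$
uniformly over lags with $\min\{k,n-1-k\}\ge c_W\log n$. If the spectrum lies on the unit circle, this holds for all lags.

For a bi-power-bounded carrier only $\Pi_0$ remains, and the flat lag profile of [1] is recovered.

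### 3.4 Second-order certification

Let $W$ be bi-power-bounded, and let $\Delta$ be the least distance between distinct eigenvalues. This is the gap used in [1]. If there is only one eigenvalue, $W$ is scalar and $M_n=I$.

**Theorem 3.4 (relative certificate).** If $\beta=2\pi/(n\Delta)<1$, then
$$\boxed{(1-\beta^2)M_\infty\preceq M_n\preceq\Big(1+\beta^2+\frac{\beta^2}{1-\beta}\Big)M_\infty,}$$
and, for all $0\le k<n$,
$$\frac{M_\infty}{1+\beta}\preceq nF_{n,k}\preceq\frac{M_\infty}{1-\beta}.$$

Both the errors and the condition under which they apply depend on $n\Delta$ alone.

### 3.5 Planar carriers

**Corollary 3.5 (exact planar error).** Let $W$ be a real non-normal $2\times2$ matrix with eigenvalues $e^{\pm i\theta}$, where $\theta\notin\pi\mathbb Z$. Let $g\in(0,1)$ be the modulus of the inner product of the two unit eigenvectors of $T$, and put $s_n=2|\sin n\theta|/(n\Delta)$. The eigenvalues of $M_\infty^{-1}M_n$ and of $nM_\infty^{-1}F_{n,k}$ are, respectively,
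$$\frac{1\pm gs_n^2}{1-g^2s_n^2}\qquad\text{and}\qquad\frac1{1\pm gs_n}.$$
Hence both orders in Theorem 3.4 are optimal. For the same carrier, the sequence $C_n/n$ has infinite length.

## 4. Implications: direction selection and noise models

1. **Few changes of write direction suffice.** Fix $\epsilon>0$. Start a new interval of horizons whenever $M_n$ is more than $\epsilon$ away, in trace norm, from its value at the start of the current interval. This produces at most $1+CN^2\log N/\epsilon$ intervals. Differences within an interval are traceless, so the change from its start has operator norm at most $\epsilon/2$. The leading eigenvector $v$ at the start therefore satisfies $v^*M_nv\ge\lambda_{\max}(M_n)-\epsilon$ throughout the interval.

2. **The effect of the noise covariance has bounded variation.** For $\Sigma=e^X\succ0$ with $X$ Hermitian, put $f_n(\Sigma)=\log\det\sum_{j<n}W^j\Sigma W^{*j}$. Direct differentiation gives
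$$\tfrac{d}{dt}f_n(e^{tX})=\operatorname{tr}\big[X\,M_n(e^{-tX/2}We^{tX/2})\big].$$
Theorem 3.2 holds for each of these carriers. Integrating over $t\in[0,1]$ shows that $n\mapsto f_n(\Sigma)-f_n(I)$ has total variation at most $CN^2\log N\,\|\log\Sigma\|$.

## 5. Limitations and open questions

The two bounds in Theorem 3.2 differ by a logarithm, and we do not know whether it can be removed. It enters only through the horizons near critical scales. The constant $C$ has not been optimized.

A length bound limits how much $M_n$ moves, but not when it moves. No convergence rate uniform in $W$ exists, as one sees by letting $\theta\to0$ at fixed $n$ and $g$ in Corollary 3.5.

All results concern time-invariant linear carriers. We do not treat the downstream store or the training experiments of [1].

## 6. Related work

**Fisher memory and Cesàro limits.** The stationary operator and its trace budget are from [2]. The finite-horizon formulation and the theorem improved here are Lee's [1]. His identification of the limit rests on Gehér's description of Cesàro asymptotic limits [7].

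**Scaled Gramians.** Belabbas and Chen [8] find the polynomial scaling of a continuous-time controllability Gramian with imaginary spectrum. Umezu and Sato [3] treat stable, central and unstable Jordan blocks together, and deduce convergence of controllability scores. The proof of Theorem 3.3 is a discrete counterpart of their normalization, carried out in a basis that yields the projector formula and the rate. The scalings in these papers depend on a fixed Jordan form, whereas Theorem 3.2 is uniform across changes of Jordan form.

**Fluctuations of ergodic averages.** Bounding fluctuations when no uniform rate exists is a standard approach in ergodic theory [9, 10]. Unitary averages have $O(\epsilon^{-2})$ fluctuations of size $\epsilon$ and bounded $r$-variation for $r>2$. Here the dimension is finite and we obtain $r=1$, which fails for the averages themselves.

**Leverage bounds.** The shifting argument in Proposition 3.1 follows an idea used for pointwise bounds in shift-invariant function spaces [11, 12]. The last assertion of that proposition is a vector-valued version of such bounds. Averaging over a deleted lag is analogous to the proof of Han's entropy inequality.

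**Rational functions.** Reflecting zeros and lowering degree by elementary unitary factors are standard uses of Blaschke–Potapov factorization [13]. Lemma A.6a applies this technique to obtain a projector analogue of scalar length and derivative bounds for rational functions [14, 15]. Lemma A.7b uses a crude form of the $H^2$ Bernstein inequality studied in [16]. The path decomposition in A.7 is the heavy-path construction of Sleator and Tarjan [17].

## Conclusion

The Fisher allocation of any $N$-dimensional linear recurrence moves a total distance $O(N^2\log N)$ over all horizons, and some lossless carriers require order $N^2$. The limit has a closed form for every carrier. For bi-power-bounded carriers it is approached at second order, with a relative error controlled by the spectral gap alone.

## Appendix A. Proofs

Sections A.5–A.9 prove the upper bound in Theorem 3.2. Of the earlier sections they use only A.1.

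### A.1 One-step budget

Adding a term to the denominator in (1) gives $F_{n+1,k}\preceq F_{n,k}$. Applying (1) to $Ty$ gives
$$|v^*y_{k+1}|^2\le(v^*F_{n,k}v)\sum_{j=1}^n\|y_j\|^2,$$
and hence $F_{n+1,k+1}\preceq F_{n,k}$.

Fix $0\le j\le n$. Use the first inequality for lags below $j$ and the second for lags above $j$. This gives $M_{n+1}-F_{n+1,j}\preceq M_n$. Averaging over $j$ yields $\frac n{n+1}M_{n+1}\preceq M_n$. Therefore
$$M_{n+1}-M_n=\frac{M_{n+1}}{n+1}-\Big(M_n-\frac{n}{n+1}M_{n+1}\Big)$$
is a difference of two positive semidefinite matrices, each of trace $N/(n+1)$.

Iterating the two inequalities also gives $F_{n,k}\preceq F_{h,j}$ for every $0\le j<h$. Averaging over $j$ proves the last assertion. $\square$

### A.2 General limit

We construct an almost orthonormal basis of trajectories.

*Boundary trajectories.* On $V_-$ take $T^ku_i$, and on $V_+$ take $T^{k-n+1}u_i$, where the $u_i$ are the bases defining the two stationary operators. These sequences decay exponentially away from one end of the window. Their Gram matrix is $I$ up to an exponentially small error.

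*Bulk trajectories.* On the generalized eigenspace of a unimodular $\zeta$, write $T=\zeta e^A$ with $A$ nilpotent. There $T-\zeta$ equals $A$ times an invertible matrix commuting with $A$. The spaces in §3.3 are therefore $\ker A\cap\operatorname{ran}A^r$.

Choose an orthonormal basis of $\ker A$ adapted to this decreasing family. If a basis vector $q$ lies in $\operatorname{ran}A^r$, then for each $j\le r$ a solution of $A^jx=q$ has trajectory $\zeta^k(k^jq/j!+O_W(n^{j-1}))$ for $k<n$. A linear combination of these has the form
$$n^{-1/2}\zeta^k\big(\ell_r(k/n)q+O_W(1/n)\big).\tag{2}$$
The number of pairs $(q,r)$ is $\sum_r(\operatorname{rank}A^r-\operatorname{rank}A^{r+1})$, the dimension of the generalized eigenspace. The trajectories (2) have Gram matrix $I+O_W(1/n)$, by Riemann sums for equal $\zeta$ and summation by parts for distinct $\zeta$.

*Assembly.* We now have $N$ trajectories $y^i$. Put $Z_{ij}=\sum_{k<n}y^i_k(y^j_k)^*$. These matrices are bounded, and they are $O_W(n^{-1/2})$ for a mixed pair consisting of a boundary and a bulk trajectory.

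Thus the entries of $G-I$ are $O_W(n^{-1/2})$ for mixed pairs and $O_W(1/n)$ otherwise. For large $n$ the trajectories form a basis, and a Neumann series gives the same bounds for $G^{-1}-I$. By (1),
$$M_n=\sum_{i,j}(G^{-1})_{ij}Z_{ij}=\sum_iZ_{ii}+O_W(1/n)=M_\infty+O_W(1/n).$$
At distance at least $c_W\log n$ from both ends, the boundary trajectories are $O_W(n^{-2})$. Substituting (2) into (1) gives the lag profile.

For optimality of the rate, take $W=ab^\top$ with real non-parallel vectors satisfying $\|a\|=1$ and $b^\top a=1$. Then $W^2=W$, and the Sherman–Morrison formula gives
$$M_n=I+\frac{(n-1)\|b\|^2}{1+(n-1)\|b\|^2}\Big(\frac{bb^\top}{\|b\|^2}-aa^\top\Big).$$
The error has exact order $1/n$. $\square$

### A.3 Certification and the planar case

Let the columns of $U_\lambda$ be an orthonormal basis of $\ker(T-\lambda)$, and let $U$ be the concatenation of these blocks. Then $TU=U\Lambda$ with $\Lambda$ diagonal and unitary, and $M_\infty=UU^*$.

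Define $\gamma_{\lambda\mu}=n^{-1}\sum_{k<n}(\bar\lambda\mu)^k$, indexed by distinct eigenvalues. We have
$$\sum_{k<n}e^{2\pi ikx}=\frac{e^{\pi i(2n-1)x}-e^{-\pi ix}}{2i\sin\pi x}.$$
Applying Montgomery–Vaughan to the two terms, with $\sigma=\Delta/(2\pi)$, gives $\|\gamma-I\|\le\beta$.

Put $G=U^*C_nU/n=I+E$. The diagonal blocks of $E$ vanish, and
$$|x^*Ex|=\Big|\sum_{\lambda\ne\mu}\gamma_{\lambda\mu}(U_\lambda x_\lambda)^*(U_\mu x_\mu)\Big|\le\beta\|x\|^2.$$
By (1), $nF_{n,k}=U\Lambda^kG^{-1}\Lambda^{-k}U^*$. This proves the lag-wise bounds.

Let $\mathcal A(B)=n^{-1}\sum_{k<n}\Lambda^kB\Lambda^{-k}$, so that $M_n=U\mathcal A(G^{-1})U^*$. The map $\mathcal A$ is positive, fixes $I$, and multiplies the $(\lambda,\mu)$ block by $\bar\gamma_{\lambda\mu}$. Since $E$ has zero diagonal blocks, $\mathcal A(E)$ is a principal submatrix of $(\bar\gamma-I)\otimes E$. Hence $\|\mathcal A(E)\|\le\beta^2$. Theorem 3.4 now follows from
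$$G^{-1}=I-E+EG^{-1}E,\qquad 0\preceq EG^{-1}E\preceq\frac{\beta^2}{1-\beta}I.$$

In the planar case $\Delta=2|\sin\theta|$, $|\gamma_{12}|=s_n$ and $|G_{12}|=gs_n$. The diagonal entries of $\mathcal A(G^{-1})$ equal $(1-g^2s_n^2)^{-1}$. Its off-diagonal entries have modulus $gs_n^2(1-g^2s_n^2)^{-1}$. This gives the eigenvalues in Corollary 3.5. The orders are attained because $\sin n\theta$ does not tend to zero.

Finally, the increment of $\gamma_{12}$ from $n$ to $n+1$ is $(e^{\pm2in\theta}-\gamma_{12})/(n+1)$. Its modulus is asymptotic to $1/n$, so $C_n/n$ has infinite length. $\square$

### A.4 Lower bound on the length

For positive numbers $\epsilon_i$, put $T_j=I+\sum_{i<j}\epsilon_ie_{i+1}e_i^\top$, where $1\le j\le N$. By Theorem 3.3, the carrier $T_j^\top$ has limit
$$D_j=je_je_j^\top+\sum_{i>j}e_ie_i^\top,$$
whatever the values of the $\epsilon_i$. The difference $D_{j+1}-D_j=j(e_{j+1}e_{j+1}^\top-e_je_j^\top)$ has trace norm $2j$ and operator norm $j$.

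Start with $n_1=1$. Suppose $n_1<\dots<n_j$ satisfy $\|M_{n_i}(T_j^\top)-D_i\|_1<\delta/(2N)$ for $i\le j$. Each $M_n$ is continuous in the carrier, so these inequalities persist for $T_{j+1}$ if $\epsilon_j$ is small. Fix such an $\epsilon_j$, and then choose $n_{j+1}$ by Theorem 3.3.

The final matrix $T_N$ is similar over $\mathbb R$ to the companion matrix of $(z-1)^N$. Replace that polynomial by a nearby real polynomial with distinct unimodular roots, keeping the similarity fixed. The resulting carrier is real and bi-power-bounded, and all $N$ strict inequalities still hold. The triangle inequality and $\sum_{j<N}2j=N(N-1)$ prove both lower bounds. $\square$

### A.5 Reflection of unstable eigenvalues

For $0<|\alpha|<1$ and a unit vector $q$, call
$$I-qq^*+b_\alpha(z)qq^*,\qquad b_\alpha(z)=\frac{1-\bar\alpha z}{z-\alpha},$$
an *elementary factor* with parameter $\alpha$. It is unitary for $|z|=1$.

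**Lemma A.5.** For every $W$ there are a matrix $\widetilde W$ of spectral radius at most one and a product $\Theta$ of at most $N$ elementary factors, whose parameters are eigenvalues of $\widetilde W$, with the following property. For Hermitian $X$, write $\psi=\Theta^*X\Theta=\sum_l\psi_lz^l$ on the circle. Then, for all $n$,
$$\operatorname{tr}(XM_n(W))=\operatorname{tr}(G_n^{-1}H_n),\tag{3}$$
where $G_n$ and $H_n$ represent, in any basis of trajectories of $\widetilde W$, the forms
$$G_n(x,y)=\sum_{k<n}x_k^*y_k,\qquad H_n(x,y)=\sum_{j,k<n}x_j^*\psi_{j-k}y_k.$$

*Proof.* Suppose $q^*W=\lambda q^*$ with $|\lambda|>1$ and $\|q\|=1$. Let $\Theta_1$ be the factor with this $q$ and $\alpha=1/\bar\lambda$. Then
$$\Theta_1^{-1}(z-W)=(I-qq^*)(z-W)-\lambda(z-\alpha)qq^*.$$
The leading coefficient $B_1$ is invertible, so the right side equals $(z-W_1)B_1$ for some $W_1$. Taking determinants shows that one copy of $\lambda$ has been replaced by $\alpha$. Repeating gives $z-W=\Theta(z)(z-\widetilde W)B$ with $B$ invertible.

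Identify a sequence of length $n$ with the polynomial $\sum_{k<n}u_kz^k$, and let $\mathcal P_n$ be the space of these vector polynomials. Let $\mathcal V_n$ and $\widetilde{\mathcal V}_n$ be the subspaces of truncated trajectories of $W$ and $\widetilde W$. The orthogonal complement of $\mathcal V_n$ is defined by $\sum_kW^ku_k=0$. It contains $(z-W)\mathcal P_{n-1}$, and equals it by dimension. The same holds for $\widetilde W$, so there are orthogonal decompositions
$$\mathcal P_n=\mathcal V_n\oplus(z-W)\mathcal P_{n-1},\qquad \Theta\mathcal P_n=\Theta\widetilde{\mathcal V}_n\oplus(z-W)\mathcal P_{n-1}.$$

For a finite-dimensional subspace $\mathcal U$ of vector-valued $L^2$, put $M(\mathcal U)=\sum_i\int u^i(u^i)^*$, summing over an orthonormal basis. This does not depend on the basis and is additive over orthogonal sums. We have $M(\mathcal P_n)=nI$ and $M(\Theta\mathcal P_n)=n\int\Theta\Theta^*=nI$. Hence
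$$M_n(W)=M(\mathcal V_n)=M(\Theta\widetilde{\mathcal V}_n).$$
Taking the trace against $X$ gives (3). $\square$

### A.6 Polynomial curves of subspaces

**Lemma A.6a (speed).** Let $Y(t)$ be a matrix polynomial of full column rank for all real $t$. Let $P(t)$ be the orthogonal projector onto its range, and put $\tau(t)=\det(Y(\bar t)^*Y(t))$. Then, for real $t$,
$$\|P'(t)\|_1\le\omega(t):=\sum_{\tau(\xi)=0}\frac{|\operatorname{Im}\xi|}{|t-\xi|^2},$$
with zeros counted with multiplicity.

*Proof.* We use induction on $\deg\tau$. On the real line, $\tau$ is the sum of the squared moduli of the maximal minors of $Y$. If $\tau$ is constant, these minors are constant, and so is $P$.

Otherwise take a zero $\xi$, necessarily non-real, and $x\ne0$ with $Y(\bar\xi)^*Y(\xi)x=0$.

If $Y(\xi)x=0$, make a constant change of basis so that $Yx$ is a column, and divide that column by $t-\xi$. This preserves $P$ and removes the zeros $\xi,\bar\xi$ from $\tau$.

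If $Y(\xi)x\ne0$, normalize it to a unit vector $q$, and put
$$B(t)=I-qq^*+\frac{t-\xi}{t-\bar\xi}\,qq^*.$$
Since $q^*Y(\bar\xi)=0$, the product $BY$ is a polynomial. It has the same $\tau$, because $B$ is unitary on the real line. Also $(BY)(\xi)x=0$. By the first case and induction, $\widetilde P=BPB^*$ satisfies the bound with $\xi,\bar\xi$ omitted.

Finally, $P'=B^*\widetilde P'B-[B^*B',P]$. Here $B^*B'$ is a multiple of $qq^*$ with coefficient of modulus $2|\operatorname{Im}\xi|/|t-\xi|^2$, and
$$\|[qq^*,P]\|_1=2\|Pq\|\,\|(I-P)q\|\le1.$$
This accounts for the two omitted terms. $\square$

**Lemma A.6b (shared degree budget).** Let $y\mapsto p_y$ be a linear map from an $m$-dimensional space $V$ to $\mathbb C^N$-valued polynomials of degree at most $D$, with $p_y(0)\ne0$ for $y\ne0$. For a subspace $U\subseteq V$, let $P_U(t)$ be the orthogonal projector in $L^2([0,1];\mathbb C^N)$ onto $\{p_y(t\,\cdot):y\in U\}$. Suppose $U_1\supseteq\dots\supseteq U_J$, $0<a_j<b_j\le\infty$, and $a_{j+1}\ge4b_j$ for $j<J$. Then
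$$\sum_{j=1}^J\int_{a_j}^{b_j}\|P_{U_j}'(t)\|_1\,dt\le84Dm.$$

*Proof.* All the functions $p_y(t\,\cdot)$ lie in one finite-dimensional space, so Lemma A.6a applies. Write $\tau_U$ and $\omega_U$ for its data, and note that $\deg\tau_U\le2D\dim U$. For $a>0$ define
$$\nu_U(a)=\frac1\pi\int_{\mathbb R}\frac{a^2\,\omega_U(t)}{t^2+a^2}\,dt,\qquad \Phi_U(a)=\frac1\pi\int_{\mathbb R}\frac{\log\tau_U(ax)}{1+x^2}\,dx.$$
The function $\nu_U$ is nondecreasing. Poisson's formula gives
$$\nu_U(a)=\sum_\xi\frac{a(a+|\operatorname{Im}\xi|)}{(\operatorname{Re}\xi)^2+(a+|\operatorname{Im}\xi|)^2},\qquad
\Phi_U(a)=\text{const}+\frac12\sum_\xi\log\big[(\operatorname{Re}\xi)^2+(a+|\operatorname{Im}\xi|)^2\big].$$
Hence $\nu_U(a)=a\Phi_U'(a)$ and $0\le\nu_U\le2D\dim U$.

For $a\le t\le b$ we have $\frac{4b^2}{t^2+4b^2}-\frac{a^2}{t^2+a^2}\ge\frac3{10}$, and this difference is nonnegative for all $t$. Thus
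$$\int_a^b\|P_U'\|_1\le\frac{10\pi}3\big(\nu_U(2b)-\nu_U(a)\big).\tag{4}$$

Now let $U'\subseteq U$ have codimension $d$. The Chebyshev and Nikolskii inequalities give $\|p_y(2t\,\cdot)\|_{L^2}\le12^D\|p_y(t\,\cdot)\|_{L^2}$ for every real $t$. The same inequality holds for the induced quotient norms on $U/U'$. Up to a constant, $\tau_U/\tau_{U'}$ is the Gram determinant of the quotient norm. Therefore
$$\log\frac{\tau_U(2t)}{\tau_U(t)}\le\log\frac{\tau_{U'}(2t)}{\tau_{U'}(t)}+2dD\log12.$$
Average this as in the definition of $\Phi$. Monotonicity gives $\nu(a)\log2\le\Phi(2a)-\Phi(a)\le\nu(2a)\log2$ for each subspace, so
$$\nu_U(a)\le\nu_{U'}(2a)+8dD.$$

In particular,
$$\nu_{U_j}(2b_j)\le\nu_{U_{j+1}}(a_{j+1})+8D(\dim U_j-\dim U_{j+1}).$$
The sum of the bounds (4) now telescopes to at most $\frac{10\pi}3\cdot8Dm<84Dm$. $\square$

### A.7 Spectral scales and clusters

From now on $T=\widetilde W^*$, and trajectories are those of $\widetilde W$. The symbol $M_n$ still refers to $W$.

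Put $\delta=N^{-K}$, where $K$ is a large absolute constant fixed in A.9. In A.7 and A.8, the symbols $\lesssim$ and $O(\cdot)$ hide a factor $N^{C}$. The exponent $C$ is absolute and does not depend on $K$, provided $K$ is large enough.

*Regular horizons.* The **depth** of an eigenvalue $\lambda$ of $T$ is $1-|\lambda|$. The phases $\lambda/|\lambda|$ of the nonzero eigenvalues cut the circle into at most $N$ arcs. Let $\mathcal S$ consist of the number $1$, the positive depths and the arc lengths. Then $|\mathcal S|\le2N+1$. Put
$$\varepsilon=\varepsilon_n=\max_{s\in\mathcal S}\min\{ns,1/(ns)\},\qquad \eta=\sqrt\varepsilon.$$
Since $1\in\mathcal S$, we have $\varepsilon\ge1/n$. Call $n$ **regular** if $\varepsilon_n\le\delta$. At a regular horizon, every $s\in\mathcal S\cup\{0\}$ is either **unresolved**, meaning $s\le\varepsilon/n$, or **resolved**, meaning $s\ge1/(n\varepsilon)$.

*Clusters.* Two eigenvalues of unresolved depth belong to the same **cluster** if their phases coincide or are joined by a chain of unresolved arcs. Phases within a cluster differ by an angle of at most $N\varepsilon/n$. Phases in different clusters differ by at least $1/(n\varepsilon)$. Let $V_c$ be the spectral subspace of a cluster $c$, and let $V_0$ be that of the eigenvalues of resolved depth. Then
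$$\mathbb C^N=V_0\oplus\bigoplus_cV_c.\tag{5}$$

A resolved number stays resolved at later regular horizons, so clusters can only split or lose members. The sets that occur as clusters therefore form a forest under inclusion.

Let $a_c$ be the first regular horizon at which $c$ is a cluster, and let $b_c$ be one plus the supremum of these horizons. Suppose $c$ is a cluster at $n$ and $c'\subsetneq c$ is a cluster at $n'$. Then $n'>n$, and some $s\in\mathcal S$ is unresolved at $n$ but resolved at $n'$. Hence $n'\ge\delta^{-2}n\ge8n$, which gives
$$a_{c'}\ge4b_c.\tag{6}$$

*Paths.* Measure the size of $c$ by $\dim V_c$. Join each non-leaf cluster to one largest child. This partitions the forest into paths. The top cluster of a path is either a root or has at most half the size of its parent. The tops reached from a root after exactly $j$ changes of path are therefore disjoint and have size at most $2^{-j}N$. If $m$ denotes the size of the top of a path, then
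$$\sum_{\text{paths}}m^2\le2N^2.\tag{7}$$

For each path, let $\zeta$ be the phase of an eigenvalue in its smallest cluster. On the spectral subspace of its top cluster, let $A$ be the principal logarithm of $\bar\zeta T$, and put
$$p_y(s)=\sum_{j=0}^{2m}\frac{s^jA^jy}{j!}.$$
For $y\in V_c$, the polynomial $p_y$ and the phase $\zeta_c=\zeta$ always refer to the path through $c$. Write $P_c=P_{V_c}$ as in Lemma A.6b. That lemma with $D=2m$, together with (6) and (7), gives
$$\sum_c\int_{a_c}^{b_c}\|P_c'(t)\|_1\,dt\le336N^2.\tag{8}$$

In the next three lemmas, $n$ is regular.

**Lemma A.7a (cluster trajectories).** Let $c$ be a cluster at $n$, and let $y\in V_c$ satisfy $\int_0^n\|p_y\|^2=1$. For $0\le s\le n+1$ and $0\le k\le n$,
$$\|p_y(s)\|\lesssim n^{-1/2},\qquad \|p_y'(s)\|\lesssim n^{-3/2},\qquad \|y_k-\zeta_c^kp_y(k)\|\lesssim\varepsilon n^{-1/2}.$$

*Proof.* Let $\mu$ be the maximum of $\|p_y\|$ on $[0,n+1]$. Nikolskii's inequality gives $(n+1)\mu^2\le(2m+1)^2(1+\mu^2)$. Since $n\ge1/\delta$, the first bound follows. Markov's inequality gives the second.

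Put $u_j=(n+1)^j\|A^jy\|$. Repeated use of Markov's inequality gives $u_j\le(8m^2)^m\mu$ for $j<m$.

The eigenvalues of $(n+1)A|_{V_c}$ have modulus at most $4N\varepsilon$. This operator is therefore annihilated by a monic polynomial of degree $m$ whose roots obey the same bound. With $\kappa=8mN\varepsilon\le1/15$, it follows that
$$u_j\le\sum_{i=1}^m(\kappa/2)^iu_{j-i}\qquad(j\ge m).$$
By induction, $u_j\le(8m^2)^m\mu\,\kappa^{j-m+1}$ for all $j\ge0$. Since $y_k=\zeta_c^ke^{kA}y$ and $(2m)!\ge(2m/e)^{2m}$, the approximation error is at most
$$\sum_{j>2m}\frac{u_j}{j!}\le\frac{(8m^2)^m}{(2m)!}\,\kappa^{m+2}\mu\le(2e^2\kappa)^m\kappa^2\mu\le\kappa\mu.\qquad\square$$

**Lemma A.7b (damped trajectories).** If $y\in V_0$ and $\sum_{k\ge0}\|y_k\|^2=1$, then
$$\sum_{k\ge0}\|y_k\|\lesssim\eta n^{1/2},\qquad \sum_{k\ge n/4}\|y_k\|^2\lesssim\varepsilon^2,\qquad \sup_{k\ge n/2}\|y_k\|\lesssim\varepsilon n^{-1/2}.$$

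*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues on $V_0$, with multiplicity. Each coordinate of $\sum_ky_kz^k=(I-zT)^{-1}y$ is a polynomial of degree below $d$ divided by $\prod_i(1-\lambda_iz)$. This space of functions has the orthonormal Takenaka–Malmquist basis
$$\varphi_j(z)=\frac{\sqrt{1-|\lambda_j|^2}}{1-\lambda_jz}\prod_{i<j}\frac{z-\bar\lambda_i}{1-\lambda_iz}.$$
The depths are resolved, so logarithmic differentiation gives $|\varphi_j'|\le2Nn\varepsilon|\varphi_j|$ on the circle. Expanding each coordinate in this basis yields
$$\sum_kk^2\|y_k\|^2\lesssim(n\varepsilon)^2.$$

The second bound is immediate. The first follows by splitting the sum at $k=n\varepsilon\ge1$ and applying Cauchy–Schwarz to each part.

For the third, take $h=\lceil n/4\rceil$. Proposition 3.1 for $\widetilde W$, together with (1) on a window of length $2h-1$ centred at $k$, gives
$$\|y_k\|^2\le\frac Nh\sum_{|j-k|<h}\|y_j\|^2.$$
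If $k\ge n/2$, all these indices are at least $n/4$. $\square$

Fix a Hermitian $X$ with $\|X\|\le1$. Form $\Theta^\circ$ from $\Theta$ by replacing $b_\alpha$ with the constant $-\bar\alpha/|\alpha|$ whenever $1-|\alpha|$ is unresolved. Put $\phi=(\Theta^\circ)^*X\Theta^\circ=\sum_l\phi_lz^l$. On the circle, $\phi$ is Hermitian and $\|\phi\|\le1$.

**Lemma A.7c (the filter).**
$$\sum_l\|\psi_l-\phi_l\|^2\lesssim\frac\varepsilon n,\qquad \sum_l\|\phi_l\|\lesssim1,\qquad \sum_l|l|\,\|\phi_l\|\lesssim n\varepsilon,\qquad \sup_l|l|\,\|\phi_l\|\lesssim1.$$

*Proof.* In the variable $w=1/z$, we have $b_\alpha=(w-\bar\alpha)/(1-\alpha w)$. Its mean on the circle is $-\bar\alpha$, so its squared $L^2$ distance from $-\bar\alpha/|\alpha|$ is $2(1-|\alpha|)$. Telescoping the products of unitary factors and using Parseval's identity gives the first bound.

For a retained factor, differentiation in $w$ gives, on the circle,
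$$\int|b_\alpha'|=1,\qquad |b_\alpha'|\le2n\varepsilon,\qquad |b_\alpha''|\le2n\varepsilon|b_\alpha'|.$$
The product rule gives $\int\|(\Theta^\circ)'\|\le N$ and $\int\|(\Theta^\circ)''\|\lesssim n\varepsilon$.

Write $\Theta^\circ=\sum_{j\ge0}Q_jw^j$. Apply Hardy's inequality to the entries of these two derivatives. Since $\|Q_j\|\le1\le n\varepsilon$, we obtain $\sum_j\|Q_j\|\lesssim1$ and $\sum_jj\|Q_j\|\lesssim n\varepsilon$. Convolution gives the second and third bounds. The fourth follows by integration by parts, because the angular derivative of $\phi$ has $L^1$ norm at most $2N$. $\square$

### A.8 Decoupling one increment

**Lemma A.8.** At every regular horizon $n$,
$$\|M_{n+1}-M_n\|_1\le\sum_c\int_n^{n+1}\|P_c'(t)\|_1\,dt+O(\eta/n),$$
where the sum is over the clusters at $n$.

*Proof.* Fix $X$ as above. Choose a basis adapted to (5), orthonormal for $\sum_{k\ge0}\|y_k\|^2$ on $V_0$ and for $\int_0^n\|p_y\|^2$ on each $V_c$. Use this basis at both horizons $n$ and $n+1$. Below, $x$ and $y$ are basis vectors, and a dot denotes the difference between the values at $n+1$ and $n$.

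Put $X_c=\phi(\bar\zeta_c)=\sum_l\phi_l\zeta_c^{-l}$, so that $\|X_c\|\le1$. Let $G^c(t)$ and $H^c(t)$ represent the forms
$$\int_0^tp_x^*p_y\qquad\text{and}\qquad\int_0^tp_x^*X_cp_y$$
on $V_c$. We claim the following.

**(a)** The matrix $H_n$ is $O(1)$, and its off-diagonal blocks are $O(\eta)$. Its $V_c$ block is $H^c(n)+O(\eta)$.

**(b)** The matrix $\dot H$ is $O(1/n)$. Its $V_0$ block is $O(\eta/n)$, and its $V_c$ block is $\dot H^c+O(\eta/n)$.

*Replacing the filter.* The increment is
$$\dot H(x,y)=x_n^*\sum_{k=0}^n\psi_{n-k}y_k+\Big(\sum_{k=0}^{n-1}\psi_{n-k}x_k\Big)^*y_n.\tag{9}$$
By Lemmas A.7a and A.7b, every basis trajectory has $\ell^2$ norm $O(1)$ on $[0,n]$ and value $O(n^{-1/2})$ at $n$. By Cauchy–Schwarz and Lemma A.7c, replacing $\psi$ with $\phi$ changes (9) by $O(\eta/n)$. It changes $H_n$ by $O(\sum_{|l|<n}\|\psi_l-\phi_l\|)=O(\eta)$. We may therefore prove both claims with $\phi$ in place of $\psi$.

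*Proof of (a).* The bound $H_n=O(1)$ follows from $\|\phi\|\le1$. For $y\in V_c$ and $0\le j<n$,
$$\sum_{k<n}\phi_{j-k}y_k=\zeta_c^jX_cp_y(j)+r_j,\qquad \sum_{j<n}\|r_j\|\lesssim\varepsilon n^{1/2}.$$
There are three contributions to the last sum.

- Replacing $y_k$ with $\zeta_c^kp_y(k)$ costs $O(n\cdot\varepsilon n^{-1/2})$.
- Replacing $p_y(k)$ with $p_y(j)$ costs $O(n\cdot n^{-3/2}\sum_l|l|\|\phi_l\|)$.
- Completing the sum over $l=j-k$ costs $O(n^{-1/2}\sum_l|l|\|\phi_l\|)$, since a given $l$ is missing for at most $|l|$ values of $j$.

Each is $O(\varepsilon n^{1/2})$ by Lemma A.7c. For $x\in V_{c'}$ it follows that
$$H_n(x,y)=\sum_{j<n}(\bar\zeta_{c'}\zeta_c)^j\,p_x(j)^*X_cp_y(j)+O(\varepsilon).$$
The function $p_x^*X_cp_y$ is $O(1/n)$ and has derivative $O(n^{-2})$. If $c'=c$, the sum differs from the integral by $O(1/n)$. If $c'\ne c$, summation by parts bounds it by $O(1/(n|\zeta_c-\zeta_{c'}|))=O(\varepsilon)$. Here we use that each $\zeta_c$ is the phase of a member of $c$.

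Finally, for $x\in V_0$ and $y\in V_c$,
$$|H_n(x,y)|\le\sum_j\|x_j\|\cdot\sum_l\|\phi_l\|\cdot\max_{k<n}\|y_k\|\lesssim\eta.$$
The form is Hermitian, so this covers all blocks.

*Proof of (b).* For a cluster trajectory, the value at $n$ and the convolution sums in (9) are $O(n^{-1/2})$. For a trajectory in $V_0$, they are $O(\eta n^{-1/2})$. To see this for the sums, use the pointwise bound of Lemma A.7b when $k\ge n/2$. When $k<n/2$, use $\|\phi_{n-k}\|\lesssim1/n$ and the $\ell^1$ bound. This proves the first two assertions.

For $x,y\in V_c$ and $0\le l\le n$, Lemma A.7a gives
$$y_{n-l}=\zeta_c^{-l}y_n+O(\varepsilon n^{-1/2}+ln^{-3/2}),$$
and likewise for $x$. Also $\sum_{|l|>n}\|\phi_l\|\lesssim\varepsilon$. Substituting into (9), and using $\phi_l^*=\phi_{-l}$, gives
$$\dot H(x,y)=x_n^*X_cy_n+O(\varepsilon/n)=\int_n^{n+1}p_x^*X_cp_y+O(\varepsilon/n).$$

*Comparison of increments.* Taking $X=I$ gives (a) and (b) for $G$ in place of $H$. The tail bound in Lemma A.7b controls the $V_0$ block of $G_n$. Hence $G_n$ and $G_{n+1}$ are $I+O(\eta)$, and so are their inverses when $K$ is large. By (3),
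$$\begin{aligned}
\operatorname{tr}X(M_{n+1}-M_n)
&=\operatorname{tr}(G_{n+1}^{-1}\dot H)-\operatorname{tr}(G_{n+1}^{-1}\dot G\,G_n^{-1}H_n)\\
&=\operatorname{tr}\dot H-\operatorname{tr}(\dot GH_n)+O(\eta/n)\\
&=\sum_c\big[\operatorname{tr}\dot H^c-\operatorname{tr}(\dot G^cH^c(n))\big]+O(\eta/n).
\end{aligned}$$
In the last step the off-diagonal blocks of $\dot H$ do not enter the trace. Those of $\dot G$ are multiplied only by off-diagonal blocks of $H_n$, which are $O(\eta)$.

We have $G^c(n)=I$ and $\dot G^c,\dot H^c=O(1/n)$. The same expansion therefore shows that the bracket for $c$ is, up to $O(n^{-2})$, the increment of
$$\operatorname{tr}\big(G^c(t)^{-1}H^c(t)\big)=\operatorname{tr}(X_cP_c(t)),$$
where $X_c$ acts pointwise on $L^2([0,1];\mathbb C^N)$. Since $\|X_c\|\le1$, this increment has modulus at most $\int_n^{n+1}\|P_c'\|_1$. Taking the supremum over $X$ proves the lemma. $\square$

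### A.9 Summation over horizons

An irregular $n$ lies in $(\delta/s,\,1/(\delta s))$ for some $s\in\mathcal S$. By Proposition 3.1 for the original carrier $W$, the irregular horizons contribute at most
$$2N(2N+1)\big(1+2\log(1/\delta)\big).$$

At regular horizons we use Lemma A.8. The integrals sum to at most $336N^2$ by (8). For the error terms,
$$\sum_{n\text{ regular}}\frac{\sqrt{\varepsilon_n}}n\le\sum_{s\in\mathcal S}\Big(\sum_{ns\le\delta}\frac{\sqrt{ns}}n+\sum_{ns\ge1/\delta}\frac1{n\sqrt{ns}}\Big)\le5(2N+1)\sqrt\delta.$$

Let $N^{C_1}$ be the factor hidden in Lemma A.8. Altogether,
$$\mathcal L(W)\le2N(2N+1)(1+2K\log N)+336N^2+5(2N+1)N^{C_1-K/2}.$$
Fix $K\ge2C_1$, large enough for the smallness conditions in A.7 and A.8. Then $\mathcal L(W)\le CN^2\log N$ with an absolute constant $C$. Together with A.4, this proves Theorem 3.2. $\square$
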